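# Stability of the Inverse Extended Kalman Filter: A Pathwise Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** In counter-adversarial systems, a defender may use the inverse extended Kalman filter (I-EKF) to track an adversary's estimate of the defender's state. Singh, Chattopadhyay and Mishra derived its stochastic stability from a drift lemma, a stability theorem for the forward filter, and a transfer of that theorem's hypotheses to the inverse filter. We replace all three steps with one change of variable and an elementary deterministic contraction. This proves exponential mean-squared boundedness from a subset of the original hypotheses. The original theorem also asserts boundedness with probability one. We show by a scalar example that this clause is false, and prove the sharp substitute: the error at time $k$ is almost surely $O(\sqrt{\log k})$. The same contraction gives the stability theorem for bounded non-linearities without its rank assumptions.

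**Index Terms:** Bayesian filtering, counter-adversarial systems, extended Kalman filter, inverse filtering, stochastic stability.

## I. Introduction

A target tracked by a cognitive radar has good reason to ask what the radar has learnt about it. In this *inverse cognition* setting, an 'adversary' runs a forward filter and acts on its output. A 'defender' observes these actions and estimates the adversary's estimate. For linear Gaussian models, this leads to the inverse Kalman filter [2]. Singh, Chattopadhyay and Mishra [1] addressed non-linear models with the inverse extended Kalman filter (I-EKF).

We take the main theorem of [1] to be its Theorem 3, on the stochastic stability of the I-EKF. It is stated in the unknown matrix framework of [3]. A local counterpart, [1, Theorem 5], follows the bounded non-linearity method of [4]. The proof of the main theorem starts from a stochastic drift lemma [4, Lemma 2.1]. It obtains the drift inequality for the forward EKF by inverting the closed-loop matrix and estimating conditional expectations as in [5]. It then lists thirteen conditions for the inverse filter and derives five of them from the forward dynamics. The later analyses that we know of, in the dissertation [6] and for sigma-point filters [7], [8], follow the same approach.

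We work on each sample path instead, with classical tools. Weighting the error by the inverse covariance goes back to Deyst and Price [9]. Our Lemma 1 is the standard Lyapunov estimate, and its proof is a time-varying version of the normalization in [10, Sec. 4.3]. The resulting bound is of input-to-state type [11]. Contraction was applied to the deterministic EKF in [12]. We claim no novelty for these ideas. Our contributions are:

**1) A short stability proof.** After a change of variable, the I-EKF's error is propagated by the same matrix as its covariance, and the noise enters with bounded coefficients. Stability follows without a drift lemma, conditional expectations, or a stability theorem for the forward filter. Appendices A and B contain the entire proof.

**2) The correct almost sure statement.** The clause "bounded with probability one" in [1, Theorem 3] cannot be proved, because it fails for a linear system that meets every hypothesis. We establish the optimal growth rate in its place.

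**3) Bounded non-linearities without rank conditions.** The same lemma proves [1, Theorem 5], even when the adversary has fewer measurements than states.

Sections II and III recall the model and the filters. Section IV states the stability results, Section V gives the counterexample, and Section VI concludes.

Vectors and matrices are written in bold. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\mathbf z\|_{L^2}=(\mathbb E\|\mathbf z\|^2)^{1/2}$. We write $\mathbf A\preceq\mathbf B$ when $\mathbf B-\mathbf A$ is positive semidefinite (p.s.d.). All filter covariances are p.s.d. Bounds on random matrices are meant almost surely, for all $k\ge0$, with deterministic positive constants.

## II. System Model for Inverse Cognition

The defender's state $\mathbf x_k\in\mathbb R^n$, the adversary's observation $\mathbf y_k\in\mathbb R^{n_y}$ and the defender's observation $\mathbf a_k\in\mathbb R^{n_a}$ satisfy

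$$
\mathbf x_{k+1}=f(\mathbf x_k)+\mathbf w_k,\qquad
\mathbf y_k=h(\mathbf x_k)+\mathbf v_k,\qquad
\mathbf a_k=g(\hat{\mathbf x}_k)+\boldsymbol\epsilon_k. \tag{1}
$$

Here $\hat{\mathbf x}_k$ is the adversary's estimate of $\mathbf x_k$. The noises $\mathbf w_k,\mathbf v_k,\boldsymbol\epsilon_k$ are centred Gaussian with covariances $\mathbf Q_k,\mathbf R_k,\overline{\mathbf R}_k$. They are independent of each other and across time, although only Section V uses this.

The defender knows its own state and computes an estimate $\hat{\hat{\mathbf x}}_k$ of $\hat{\mathbf x}_k$. We study the error $\mathbf e_k=\hat{\mathbf x}_k-\hat{\hat{\mathbf x}}_k$.

## III. I-EKF without Unknown Input

Let $\mathbf F_k,\mathbf H_k,\mathbf G_k$ be the Jacobians of $f,h,g$ used by the filters.

### A. Two-step formulation

*1) Forward filter:* With gain $\mathbf K_k$ and prediction covariance $\boldsymbol\Sigma_{k|k-1}$, the adversary computes

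$$
\hat{\mathbf x}_{k+1|k}=f(\hat{\mathbf x}_k),\qquad
\hat{\mathbf x}_k=\hat{\mathbf x}_{k|k-1}+\mathbf K_k\big(\mathbf y_k-h(\hat{\mathbf x}_{k|k-1})\big). \tag{2}
$$

*2) Inverse filter:* By (1) and (2),

$$
\hat{\mathbf x}_{k+1}=\tilde f_k(\hat{\mathbf x}_k)+\mathbf K_{k+1}\mathbf v_{k+1},\qquad
\tilde f_k(\mathbf x)=f(\mathbf x)+\mathbf K_{k+1}\big(h(\mathbf x_{k+1})-h(f(\mathbf x))\big). \tag{3}
$$

The I-EKF is the EKF for this transition, with $\mathbf K_{k+1}$ treated as a parameter:

$$
\hat{\hat{\mathbf x}}_{k+1|k}=\tilde f_k(\hat{\hat{\mathbf x}}_k),\qquad
\hat{\hat{\mathbf x}}_k=\hat{\hat{\mathbf x}}_{k|k-1}+\overline{\mathbf K}_k\big(\mathbf a_k-g(\hat{\hat{\mathbf x}}_{k|k-1})\big). \tag{4}
$$

Its gain is $\overline{\mathbf K}_k$, its prediction covariance is $\overline{\boldsymbol\Sigma}_{k|k-1}$, and its transition Jacobian is $\widetilde{\mathbf F}_k$.

### B. One-step formulation

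This formulation is needed only in Section IV-B.

*1) Forward filter:* Here $\hat{\mathbf x}_{k+1}=f(\hat{\mathbf x}_k)+\mathbf K_k(\mathbf y_k-h(\hat{\mathbf x}_k))$, where $\mathbf K_k=\mathbf F_k\boldsymbol\Sigma_k\mathbf H_k^T(\mathbf H_k\boldsymbol\Sigma_k\mathbf H_k^T+\mathbf R_k)^{-1}$. With $\widetilde{\mathbf F}_k=\mathbf F_k-\mathbf K_k\mathbf H_k$, the Riccati recursion in Joseph form is

$$
\boldsymbol\Sigma_{k+1}=\widetilde{\mathbf F}_k\boldsymbol\Sigma_k\widetilde{\mathbf F}_k^T+\mathbf K_k\mathbf R_k\mathbf K_k^T+\mathbf Q_k. \tag{5}
$$

*2) Inverse filter:* We keep the convention of [1], in which the inverse filter has this same $\widetilde{\mathbf F}_k$ as its Jacobian and $\mathbf K_k\mathbf v_k$ as its process noise. Its gain is $\overline{\mathbf K}_k=\widetilde{\mathbf F}_k\overline{\boldsymbol\Sigma}_k\mathbf G_k^T(\mathbf G_k\overline{\boldsymbol\Sigma}_k\mathbf G_k^T+\overline{\mathbf R}_k)^{-1}$. With $\mathbf A_k=\widetilde{\mathbf F}_k-\overline{\mathbf K}_k\mathbf G_k$,

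$$
\overline{\boldsymbol\Sigma}_{k+1}=\mathbf A_k\overline{\boldsymbol\Sigma}_k\mathbf A_k^T+\overline{\mathbf K}_k\overline{\mathbf R}_k\overline{\mathbf K}_k^T+\mathbf K_k\mathbf R_k\mathbf K_k^T. \tag{6}
$$

## IV. Performance Analyses

We use the stability notions of [1], [4] and one deterministic lemma.

**Definition 1** (Exponential mean-squared boundedness). A process $\{\boldsymbol\zeta_k\}$ has this property if, for some $\eta,\nu>0$ and $\lambda\in(0,1)$,

$$
\mathbb E\|\boldsymbol\zeta_k\|^2\le\eta\lambda^k\,\mathbb E\|\boldsymbol\zeta_0\|^2+\nu\qquad\text{for all }k\ge0.
$$

**Definition 2** (Boundedness with probability one). A process $\{\boldsymbol\zeta_k\}$ has this property if $\sup_k\|\boldsymbol\zeta_k\|<\infty$ almost surely.

**Lemma 1** (Contraction). *Let $\mathbf A_k$ be any square matrices and $\mathbf P_k$ symmetric matrices such that, for some $p_-,p_+,q>0$ and all $k\ge0$,*

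$$
p_-\mathbf I\preceq\mathbf P_k\preceq p_+\mathbf I,\qquad
\mathbf A_k\mathbf P_k\mathbf A_k^T+q\mathbf I\preceq\mathbf P_{k+1}. \tag{7}
$$

*Put $\rho=1-q/(2p_+)$ and $|\mathbf z|_k=\|\mathbf P_k^{-1/2}\mathbf z\|$. Then $\rho\in(0,1)$ and*

$$
|\mathbf A_k\mathbf z|_{k+1}\le\rho\,|\mathbf z|_k\qquad\text{for all }\mathbf z. \tag{8}
$$

*Consequently, any sequences related by $\mathbf z_{k+1}=\mathbf A_k\mathbf z_k+\boldsymbol\xi_{k+1}$ satisfy*

$$
\|\mathbf z_k\|\le\sqrt{p_+/p_-}\,\Big(\rho^k\|\mathbf z_0\|+\sum_{j=1}^k\rho^{k-j}\|\boldsymbol\xi_j\|\Big). \tag{9}
$$

*Proof:* Given in Appendix A.

### A. Unknown matrix approach

This approach represents linearization errors exactly by unknown matrix factors. The identities (10), (11) and (13)–(15) below are the setting of [1, Sec. V-B]. They define the quantities on which the hypotheses are placed, and they involve no estimates.

*1) Forward EKF:* Let $\tilde{\mathbf x}_k=\mathbf x_k-\hat{\mathbf x}_k$ and $\tilde{\mathbf x}_{k|k-1}=\mathbf x_k-\hat{\mathbf x}_{k|k-1}$. The unknown matrices $\mathbf U_k^x,\mathbf U_k^y$ are such that $\mathbf M_k=\mathbf U_k^x\mathbf F_k$ and $\mathbf C_k=\mathbf U_k^y\mathbf H_k$ satisfy

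$$
f(\mathbf x_k)-f(\hat{\mathbf x}_k)=\mathbf M_k\tilde{\mathbf x}_k,\qquad
h(\mathbf x_k)-h(\hat{\mathbf x}_{k|k-1})=\mathbf C_k\tilde{\mathbf x}_{k|k-1}.
$$

With $\mathbf N_k=\mathbf I-\mathbf K_k\mathbf C_k$, equations (1) and (2) give

$$
\tilde{\mathbf x}_{k+1|k}=\mathbf M_k\tilde{\mathbf x}_k+\mathbf w_k,\qquad
\tilde{\mathbf x}_k=\mathbf N_k\tilde{\mathbf x}_{k|k-1}-\mathbf K_k\mathbf v_k. \tag{10}
$$

The matrices $\hat{\mathbf Q}_k,\hat{\mathbf R}_k,\mathbf U_k^{xy}$ absorb the discrepancies in the covariance and the gain:

$$
\begin{aligned}
\boldsymbol\Sigma_{k+1|k}&=\mathbf M_k\mathbf N_k\boldsymbol\Sigma_{k|k-1}(\mathbf M_k\mathbf N_k)^T+\hat{\mathbf Q}_k,\\
\mathbf K_k&=\boldsymbol\Sigma_{k|k-1}\mathbf U_k^{xy}\mathbf C_k^T\big(\mathbf C_k\boldsymbol\Sigma_{k|k-1}\mathbf C_k^T+\hat{\mathbf R}_k\big)^{-1}.
\end{aligned} \tag{11}
$$

When $n<n_y$, the factors $\mathbf U_k^{xy}$ and $\mathbf C_k^T$ change places, which affects none of our bounds. Of the assumptions that [1, Theorem 2] places on the forward filter, we need only

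$$
\begin{gathered}
\|\mathbf H_k\|\le\bar h,\qquad \|\mathbf U_k^y\|\le\bar\beta,\qquad \|\mathbf U_k^{xy}\|\le\bar\gamma,\\
\boldsymbol\Sigma_{k|k-1}\preceq\bar\sigma\mathbf I,\qquad \hat r\mathbf I\preceq\hat{\mathbf R}_k,\qquad \mathbf R_k\preceq\bar r\mathbf I.
\end{gathered} \tag{12}
$$

*2) Inverse EKF stability:* Let $\mathbf e_{k|k-1}=\hat{\mathbf x}_k-\hat{\hat{\mathbf x}}_{k|k-1}$. The matrices $\overline{\mathbf M}_k=\overline{\mathbf U}_k^x\widetilde{\mathbf F}_k$ and $\overline{\mathbf C}_k=\overline{\mathbf U}_k^a\mathbf G_k$ represent the increments of $\tilde f_k$ and $g$ in the same way. With $\overline{\mathbf N}_k=\mathbf I-\overline{\mathbf K}_k\overline{\mathbf C}_k$, equations (3) and (4) give

$$
\mathbf e_{k+1|k}=\overline{\mathbf M}_k\mathbf e_k+\mathbf K_{k+1}\mathbf v_{k+1},\qquad
\mathbf e_k=\overline{\mathbf N}_k\mathbf e_{k|k-1}-\overline{\mathbf K}_k\boldsymbol\epsilon_k. \tag{13}
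$$

The counterparts of (11), with the same interchange when $n<n_a$, are

$$
\overline{\boldsymbol\Sigma}_{k+1|k}=\overline{\mathbf M}_k\overline{\mathbf N}_k\overline{\boldsymbol\Sigma}_{k|k-1}(\overline{\mathbf M}_k\overline{\mathbf N}_k)^T+\hat{\overline{\mathbf Q}}_k, \tag{14}
$$

$$
\overline{\mathbf K}_k=\overline{\boldsymbol\Sigma}_{k|k-1}\overline{\mathbf U}_k^{xa}\overline{\mathbf C}_k^T\big(\overline{\mathbf C}_k\overline{\boldsymbol\Sigma}_{k|k-1}\overline{\mathbf C}_k^T+\hat{\overline{\mathbf R}}_k\big)^{-1}. \tag{15}
$$

**Theorem 1** (Stochastic stability of I-EKF). *Assume (12), the bounds*

$$
\begin{gathered}
\|\mathbf G_k\|\le\bar g,\qquad \|\overline{\mathbf U}_k^a\|\le\bar c,\qquad \|\overline{\mathbf U}_k^{xa}\|\le\bar d,\qquad \overline{\mathbf R}_k\preceq\bar\epsilon\mathbf I,\\
\hat c\mathbf I\preceq\hat{\overline{\mathbf Q}}_k,\qquad \hat d\mathbf I\preceq\hat{\overline{\mathbf R}}_k,\qquad \underline p\mathbf I\preceq\overline{\boldsymbol\Sigma}_{k|k-1}\preceq\bar p\mathbf I,
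\end{gathered}
$$

*and the inequality $\bar p\,\bar d\,\bar g^2\bar c^2<\hat d$. Let $\rho=1-\hat c/(2\bar p)$. There is a constant $C$, depending only on these bounds, such that almost surely, for all $k\ge0$,*

$$
\|\mathbf e_k\|\le C\Big(\rho^k\|\mathbf e_0\|+\sum_{j=1}^k\rho^{k-j}\big(\|\mathbf v_j\|+\|\boldsymbol\epsilon_j\|\big)\Big). \tag{16}
$$

*In particular:*

*(a) $\{\mathbf e_k\}$ is exponentially bounded in the mean-squared sense;*

*(b) $\|\mathbf e_k\|=O(\sqrt{\log k})$ almost surely.*

*Proof:* Given in Appendix B.

**Remark 1.** Every hypothesis above is a hypothesis of [1, Theorem 3]. We have dropped:

- the bounds on $\mathbf F_k$, $\mathbf U_k^x$, $\mathbf Q_k$ and $\hat{\mathbf Q}_k$;
- the lower bounds on $\boldsymbol\Sigma_{k|k-1}$ and $\mathbf R_k$;
- the non-singularity of $\mathbf F_k$ and $\mathbf U_k^x$;
- the forward inequality $\bar\sigma\bar\gamma\bar h^2\bar\beta^2<\hat r$.

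Part (a) is the mean-squared conclusion of that theorem. Part (b) replaces its probability-one conclusion, which Section V refutes. Gaussianity is used only for (b). If the noises are uniformly bounded instead, (16) does give boundedness with probability one.

**Remark 2.** The pathwise argument also avoids two delicate steps in [1]. The drift computation there discards cross terms by independence, although $\mathbf M_k$ generally depends on $\mathbf v_k$ through $\hat{\mathbf x}_k$. The transfer step applies the forward unknown matrices to the inverse filter's increments, although they were defined for different pairs of points. We need neither independence nor any bound on $\overline{\mathbf U}_k^x$.

### B. Bounded non-linearity method

Consider the one-step filters of Section III-B. Let $\phi,\chi,\bar\chi$ be the first-order Taylor remainders of $f,h,g$. The error dynamics analysed in [1, Theorem 5] are

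$$
\mathbf e_{k+1}=\mathbf A_k\mathbf e_k+\mathbf r_k+\mathbf K_k\mathbf v_k-\overline{\mathbf K}_k\boldsymbol\epsilon_k,\qquad
\mathbf r_k=\phi-\mathbf K_k\chi-\overline{\mathbf K}_k\bar\chi, \tag{17}
$$

with the remainders evaluated at $(\hat{\mathbf x}_k,\hat{\hat{\mathbf x}}_k)$.

**Theorem 2** (Local exponential boundedness of I-EKF's error). *Let (5), (6) and (17) hold, with*

$$
\begin{gathered}
\|\mathbf F_k\|\le\bar f,\quad \|\mathbf H_k\|\le\bar h,\quad \|\mathbf G_k\|\le\bar g,\quad
\underline\sigma\mathbf I\preceq\boldsymbol\Sigma_k\preceq\bar\sigma\mathbf I,\quad \overline{\boldsymbol\Sigma}_k\preceq\bar m\mathbf I,\\
\underline q\mathbf I\preceq\mathbf Q_k,\qquad \underline r\mathbf I\preceq\mathbf R_k\preceq\delta\mathbf I,\qquad
\underline\epsilon\mathbf I\preceq\overline{\mathbf R}_k\preceq\bar\delta\mathbf I.
\end{gathered}
$$

*Suppose that each remainder at $(\mathbf x,\mathbf x')$ has norm at most $\kappa_0\|\mathbf x-\mathbf x'\|^2$ whenever $\|\mathbf x-\mathbf x'\|\le b_0$, for some $\kappa_0,b_0>0$. Then there are $b,\eta,C'>0$ and $\lambda\in(0,1)$ such that, with $\tau=\inf\{k:\|\mathbf e_k\|>b\}$,*

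$$
\mathbb E\big[\|\mathbf e_k\|^2\,\mathbf 1_{\{k\le\tau\}}\big]\le\eta\lambda^k\,\mathbb E\|\mathbf e_0\|^2+C'(\delta+\bar\delta)\qquad\text{for all }k\ge0. \tag{18}
$$

*Proof:* Given in Appendix C.

**Remark 3.** Theorem 5 of [1] carries the proviso that the error stays within a suitable radius, that is, $\tau=\infty$. Then (18) is its mean-squared conclusion, and its probability-one conclusion is the proviso itself. We do not need its assumptions that $\mathbf H_k$ has full column rank, that $\mathbf F_k$ is non-singular, or that $\overline{\boldsymbol\Sigma}_k$ is uniformly positive definite.

## V. A Scalar Counterexample

Take $f(x)=h(x)=g(x)=x$ on $\mathbb R$, with $Q_k=1/3$, $R_k=2$ and $\overline R_k=1$. Start both filters at their stationary covariances. All unknown matrices equal $1$, and direct substitution gives the following values for every $k$.

| Quantity | Forward filter | Inverse filter |
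|---|---|---|
| Transition Jacobian | $1$ | $2/3$ |
| Process noise variance | $1/3$ | $2/9$ |
| Prediction covariance | $1$ | $1/3$ |
| Gain | $1/3$ | $1/4$ |
| Updated covariance | $2/3$ | $1/4$ |
| $\hat Q_k$ or $\hat{\overline Q}_k$ | $5/9$ | $1/4$ |
| $\hat R_k$ or $\hat{\overline R}_k$ | $2$ | $1$ |

All hypotheses of [1, Theorems 2 and 3] hold, and the two inequalities on the constants read $1<2$ and $1/3<1$. By (13),

$$
e_{k+1}-\tfrac12e_k=\tfrac14(v_{k+1}-\epsilon_{k+1})=\tfrac{\sqrt3}{4}Z_k,
$$

where the $Z_k$ are independent standard normal variables. Since $\sum_k\mathbb P(|Z_k|>\sqrt{\log k})=\infty$, the second Borel–Cantelli lemma gives $|Z_k|>\sqrt{\log k}$ infinitely often, almost surely. The left side above has modulus at most $\frac32\max(|e_k|,|e_{k+1}|)$. Hence, for any initial error,

$$
\limsup_{k\to\infty}\frac{|e_k|}{\sqrt{\log k}}\ge\frac{\sqrt3}{6}\qquad\text{almost surely.}
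$$

The error is therefore almost surely unbounded, and the order in Theorem 1(b) cannot be improved.

The false clause is inherited from the last assertion of the drift lemma, as quoted in [1, Lemma 1]. With $e_0=0$, this example satisfies $\mathbb E[e_{k+1}^2\mid e_k]-e_k^2=\frac3{16}-\frac34e_k^2$, so it also meets the hypotheses of that lemma.

## VI. Summary

The covariance recursion of the I-EKF supplies a norm in which its noise-free error dynamics contract on every sample path. This yields the mean-squared conclusions of both I-EKF stability theorems of [1] under fewer assumptions, together with the sharp almost sure growth rate in the unknown matrix setting. As in [1], the bounds on the covariances and unknown matrices remain hypotheses. Verifying such bounds for a given non-linear model is a separate problem, discussed in [13].

## Appendix A: Proof of Lemma 1

By (7), $q\le p_+$, so $\rho\in[\frac12,1)$. The matrix $\mathbf L_k=\mathbf P_{k+1}^{-1/2}\mathbf A_k\mathbf P_k^{1/2}$ satisfies

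$$
\mathbf L_k\mathbf L_k^T\preceq\mathbf I-q\mathbf P_{k+1}^{-1}\preceq(1-q/p_+)\mathbf I\preceq\rho^2\mathbf I.
$$

Thus $\|\mathbf L_k\|\le\rho$, which is (8). It follows that $|\mathbf z_{k+1}|_{k+1}\le\rho|\mathbf z_k|_k+|\boldsymbol\xi_{k+1}|_{k+1}$. Iterating and using $\|\mathbf z\|/\sqrt{p_+}\le|\mathbf z|_k\le\|\mathbf z\|/\sqrt{p_-}$ gives (9). ∎

## Appendix B: Proof of Theorem 1

The matrices inverted in (11) and (15) dominate $\hat r\mathbf I$ and $\hat d\mathbf I$, respectively. Therefore

$$
\|\mathbf K_k\|\le\ell_1:=\bar\sigma\bar\gamma\bar h\bar\beta/\hat r,\qquad
\|\overline{\mathbf K}_k\|\le\ell_2:=\bar p\,\bar d\,\bar g\,\bar c/\hat d.
$$

The assumed inequality gives $\|\mathbf I-\overline{\mathbf N}_k\|\le\theta:=\ell_2\bar c\,\bar g<1$. Hence $\overline{\mathbf N}_k$ is invertible, with $\|\overline{\mathbf N}_k\|\le2$ and $\|\overline{\mathbf N}_k^{-1}\|\le1/(1-\theta)$.

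Set $\mathbf z_k=\overline{\mathbf N}_k^{-1}\mathbf e_k$. Then (13) becomes

$$
\mathbf z_{k+1}=\overline{\mathbf M}_k\overline{\mathbf N}_k\,\mathbf z_k+\Big(\mathbf K_{k+1}\mathbf v_{k+1}-\overline{\mathbf N}_{k+1}^{-1}\overline{\mathbf K}_{k+1}\boldsymbol\epsilon_{k+1}\Big).
$$

By (14), Lemma 1 applies on almost every path with $\mathbf A_k=\overline{\mathbf M}_k\overline{\mathbf N}_k$, $\mathbf P_k=\overline{\boldsymbol\Sigma}_{k|k-1}$ and $q=\hat c$. Since $\|\mathbf e_k\|\le2\|\mathbf z_k\|$ and $\|\mathbf z_0\|\le\|\mathbf e_0\|/(1-\theta)$, the bound (9) gives (16) with

$$
C=\frac{2\max\{1,\ell_1,\ell_2\}}{1-\theta}\sqrt{\bar p/\underline p}.
$$

For (a), the triangle inequality in $L^2$ turns (16) into

$$
\|\mathbf e_k\|_{L^2}\le C\rho^k\|\mathbf e_0\|_{L^2}+D,\qquad
D=\frac{C\big(\sqrt{n_y\bar r}+\sqrt{n_a\bar\epsilon}\big)}{1-\rho}.
$$

Squaring gives Definition 1 with $\eta=2C^2$, $\lambda=\rho^2$ and $\nu=2D^2$.

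For (b), each coordinate of $\mathbf v_j$ and $\boldsymbol\epsilon_j$ is centred Gaussian with variance at most $s^2=\max\{\bar r,\bar\epsilon\}$. Its modulus exceeds $2s\sqrt{\log j}$ with probability at most $2j^{-2}$. By the first Borel–Cantelli lemma, $\max_{j\le k}(\|\mathbf v_j\|+\|\boldsymbol\epsilon_j\|)=O(\sqrt{\log k})$ almost surely. Substituting this in (16) completes the proof. ∎

## Appendix C: Proof of Theorem 2

The gain formulas of Section III-B give

$$
\|\mathbf K_k\|\le\ell_1:=\bar f\bar\sigma\bar h/\underline r,\qquad
\|\overline{\mathbf K}_k\|\le\ell_2:=(\bar f+\ell_1\bar h)\bar m\bar g/\underline\epsilon.
$$

Hence $\|\mathbf r_k\|\le\kappa\|\mathbf e_k\|^2$ whenever $\|\mathbf e_k\|\le b_0$, where $\kappa=\kappa_0(1+\ell_1+\ell_2)$.

The noise terms in (6) may be singular, so we add a multiple of the forward covariance to $\overline{\boldsymbol\Sigma}_k$. This is a quantitative form of the feedback-invariance idea in [14]. Put

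$$
s=\frac{\underline q}{2\bar\sigma},\qquad
t=\frac{\underline\epsilon}{(1+1/s)\bar\sigma\bar g^2},\qquad
\mathbf P_k=\overline{\boldsymbol\Sigma}_k+t\boldsymbol\Sigma_k.
$$

Young's inequality states that $(\mathbf X-\mathbf Y)(\mathbf X-\mathbf Y)^T\preceq(1+s)\mathbf X\mathbf X^T+(1+1/s)\mathbf Y\mathbf Y^T$. Apply it to $\mathbf X=\widetilde{\mathbf F}_k\boldsymbol\Sigma_k^{1/2}$ and $\mathbf Y=\overline{\mathbf K}_k\mathbf G_k\boldsymbol\Sigma_k^{1/2}$, and use (5):

$$
\begin{aligned}
\mathbf A_k\boldsymbol\Sigma_k\mathbf A_k^T
&\preceq(1+s)(\boldsymbol\Sigma_{k+1}-\underline q\mathbf I)+(1+1/s)\bar\sigma\bar g^2\,\overline{\mathbf K}_k\overline{\mathbf K}_k^T\\
&\preceq\boldsymbol\Sigma_{k+1}-\tfrac12\underline q\mathbf I+t^{-1}\overline{\mathbf K}_k\overline{\mathbf R}_k\overline{\mathbf K}_k^T.
\end{aligned}
$$

By (6), $\mathbf A_k\overline{\boldsymbol\Sigma}_k\mathbf A_k^T\preceq\overline{\boldsymbol\Sigma}_{k+1}-\overline{\mathbf K}_k\overline{\mathbf R}_k\overline{\mathbf K}_k^T$. Adding $t$ times the previous inequality proves (7) with $q=t\underline q/2$, $p_-=t\underline\sigma$ and $p_+=\bar m+t\bar\sigma$.

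Take $\rho$ and $|\cdot|_k$ from Lemma 1, and set

$$
\mu=\sqrt{p_+/p_-},\qquad \rho_1=\frac{1+\rho}2,\qquad b=\min\Big\{b_0,\frac{1-\rho}{2\kappa\mu}\Big\}.
$$

For $k<\tau$, we have $|\mathbf r_k|_{k+1}\le\kappa b\mu|\mathbf e_k|_k\le\frac{1-\rho}2|\mathbf e_k|_k$. Then (8) and (17) yield

$$
|\mathbf e_{k+1}|_{k+1}\le\rho_1|\mathbf e_k|_k+\frac{\ell_1\|\mathbf v_k\|+\ell_2\|\boldsymbol\epsilon_k\|}{\sqrt{p_-}}.
$$

Iterating, we obtain for every $k\ge0$

$$
\|\mathbf e_k\|\,\mathbf 1_{\{k\le\tau\}}\le\mu\Big(\rho_1^k\|\mathbf e_0\|+\sum_{j=0}^{k-1}\rho_1^{k-1-j}\big(\ell_1\|\mathbf v_j\|+\ell_2\|\boldsymbol\epsilon_j\|\big)\Big).
$$

Taking $L^2$ norms and squaring gives (18) with $\eta=2\mu^2$, $\lambda=\rho_1^2$ and $C'=2\mu^2(n_y\ell_1^2+n_a\ell_2^2)/(1-\rho_1)^2$. ∎
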